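\documentclass[11pt]{article}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\pr}[1]{\mathbb P\left(#1\right)}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\med}{med}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A short proof of efficiency for the overlapping\\ median of means estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives an elementary proof of Minsker's theorem that the median of means over overlapping subsets has sub-Gaussian deviations with the asymptotically optimal constant. The proof combines Jensen's inequality with the central limit theorem and does not use the Hoeffding decomposition. It needs only a finite variance, and it covers a wider range of confidence levels.
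\end{abstract}

\section{Introduction.}

Suppose that $X_1,\ldots,X_N$ are independent copies of a random variable $X$ whose mean $\mu$ and variance $\sigma^2\in(0,\infty)$ are unknown. One would like to estimate $\mu$ so that an error of size $\sigma\sqrt{t/N}$ has probability at most a constant multiple of $e^{-t/K}$, with $K$ as small as possible. Gaussian data rule out $K<2$ \citep{catoni}, and \citet{devroye} asked when $K=2+o(1)$ can be reached. These two papers reach it under a fourth moment assumption (or, in the first, when $\sigma$ is known). \citet{leevaliant} need only a finite variance, in the regime $t\to\infty$.

For the median of means (MOM) estimator \citep{nemirovski,jerrum,alon} the constant is $K=\pi+o(1)$. \citet{minsker-u} proved this, and also that the median over \emph{all} subsets of a given size achieves $2+o(1)$ if $X$ has a sufficiently regular density and more than $(3+\sqrt5)/2$ moments. \citet{minsker} then reduced the requirement to $2+\varepsilon$ moments by taking only those subsets that are unions of small blocks. That proof expands a U-statistic of growing order in its Hoeffding decomposition. It finds the variance of the linear term through a pointwise expansion and a bound on concentration functions, and it controls all the other terms by the tail inequality for degenerate U-statistics in \citet[Theorem 4.1]{minsker-u}. Related deviation inequalities are due to \citet{maurer}, who uses the entropy method, and to \citet{minskeryao}, who use moment bounds for Rademacher chaos. Both have substantial proofs, and both leave the variance of the linear term to be computed.

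The purpose of this note is to prove the theorem of \citet{minsker} without these tools. We use the permutation argument of \citet[Section 5]{hoeffding63}, which compares a U-statistic with an average over disjoint groups of observations. In its usual form, each group holds a single subset, and the result is the constant $\pi$ \citep[Section 2]{minsker-u}. Our observation is that groups $a$ times as large give the constant
\[
2a\arcsin(1/a),
\]
which equals $\pi$ at $a=1$ and tends to $2$ as $a\to\infty$. The estimator is unchanged, since the groups appear only in the proof.

\subsection{Notation.}

We write $[n]=\{1,\ldots,n\}$ and let $\mathcal A_n^{(l)}$ be the family of $l$-element subsets of $[n]$. The indicator of an event is $I\{\cdot\}$, and $\Phi$ is the standard normal distribution function. Limits are taken as $N\to\infty$. For positive sequences, $x_N\ll y_N$ means $x_N/y_N\to0$ and $x_N\sim y_N$ means $x_N/y_N\to1$. A median of a finite list is a number such that at least half of the entries are greater than or equal to it, and at least half are less than or equal to it; $\med(\cdot)$ is any measurable choice of one.

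\section{Main results.}

We begin with the construction of \citet{minsker}. Let $k$ and $l$ be positive integers, depending on $N$, such that $l$ divides $m:=\lfloor N/k\rfloor\geq1$, and put $n=lk$. Fix disjoint blocks $G_1,\ldots,G_n\subseteq[N]$ of size $m/l$, and let $Z_j$ be the mean of the observations in $G_j$. The estimator is
\[
\wh\mu_N=\med\left(\bar Z_J,\ J\in\mathcal A_n^{(l)}\right),
\qquad\text{where}\quad \bar Z_J=\frac1l\sum_{j\in J}Z_j .
\]
Each $\bar Z_J$ is a mean of $m$ observations. Its distance from normality is bounded by the Berry--Esseen inequality in the form due to \citet{feller}: with $Y=(X-\mu)/\sigma$,
\begin{equation}\label{eq:feller}
\sup_{x\in\mathbb R}\left|\pr{\sqrt m\,\frac{\bar Z_J-\mu}{\sigma}<x}-\Phi(x)\right|
\leq g(m):=\frac{6}{\sqrt m}\,\E\left[Y^2\min\left(|Y|,\sqrt m\right)\right].
\end{equation}

\begin{theorem}\label{th:main}
Let $0<\sigma^2<\infty$ and $k,l\to\infty$. Let $L(n,l)$ and $M(n,l)$ be positive sequences with $L(n,l)\gg k\,g^2(m)$ and $M(n,l)\ll k$. Then
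\[
\pr{|\wh\mu_N-\mu|\geq\sigma\sqrt{\frac tN}}\leq2\exp\left(-\frac{t}{2(1+o(1))}\right)
\]
for $L(n,l)\leq t\leq M(n,l)$, and the $o(1)$ term is uniform over this range of $t$.
\end{theorem}

\begin{remark}\label{rem:main}\hfill
\begin{enumerate}
\item[(a)] Since $k=n/l$, this contains Theorem 1 of \citet{minsker}. That theorem has the factor $3$ in place of $2$, and it assumes in addition that $\E|X-\mu|^{2+\varepsilon}<\infty$, $l=o(m^\varepsilon)$ and $M(n,l)\ll n/l^2=k/l$.
\item[(b)] The proof uses the number of blocks only through the inequality $n\geq lk$. With $l=m$ and $N$ blocks of size one, it therefore also covers the median over all $m$-element subsets of the sample, studied by \citet{minsker-u}.
\item[(c)] \citet[Remark 1]{minsker} leaves open the uniformity of the bound in the distribution of $X$, and its validity when the sets $J$ are subsampled. Both follow from the same proof; see Remarks \ref{rem:uniform} and \ref{rem:subsample}.
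\end{enumerate}
\end{remark}

\begin{proof}
After standardizing the data, we have $\mu=0$ and $\sigma=1$. Take an arbitrary sequence $t=t_N\in[L(n,l),M(n,l)]$, and set
\[
S_J=\sqrt m\,\bar Z_J,\qquad \delta=\sqrt{tm/N},\qquad p=\pr{S_J\geq\delta}.
\]
As $m\geq l\to\infty$, we have $N\sim km$ and $\delta^2\sim t/k$. The assumptions on $t$ thus say that $g(m)\ll\delta\ll1$. For $B\subseteq[n]$ with $|B|\geq l$, consider the proportion
\[
V_B=\binom{|B|}{l}^{-1}\sum_{J\subseteq B,\ |J|=l}I\{S_J\geq\delta\},
\]
which lies in $[0,1]$ and has mean $p$.

The first step is the same as in \citet{minsker}. By the definition of a median,
\begin{equation}\label{eq:median}
\pr{\wh\mu_N\geq\sqrt{t/N}}\leq\pr{V_{[n]}\geq\tfrac12}=\pr{V_{[n]}-p\geq u},
\qquad u:=\tfrac12-p .
\end{equation}
By \eqref{eq:feller}, $u$ differs from $\Phi(\delta)-\Phi(0)$ by at most $g(m)=o(\delta)$. Hence
\begin{equation}\label{eq:u}
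u\sim\frac{\delta}{\sqrt{2\pi}}\sim\sqrt{\frac{t}{2\pi k}} .
\end{equation}

Now fix an integer $a\geq2$ that does not depend on $N$, and take $N$ so large that $k\geq a$. The set $[n]$ has room for $q:=\lfloor k/a\rfloor$ disjoint groups of size $al$. Let $v:=\var\left(V_{[al]}\right)$ be the variance of the proportion within one such group. We need two facts, which are proved in sections \ref{sec:var} and \ref{sec:mgf}.

\begin{lemma}\label{lem:var}
If $a\geq 2$ is fixed, $l\to\infty$ and $\delta\to0$, then $v\to\frac1{2\pi}\arcsin(1/a)$.
\end{lemma}

\begin{lemma}\label{lem:mgf}
For every $\lambda>0$, we have $\E\,e^{\lambda q(V_{[n]}-p)}\leq\exp\left(qv\lambda^2e^\lambda/2\right)$.
\end{lemma}

Choose $\lambda=u/v$. By \eqref{eq:u} and Lemma \ref{lem:var}, $\lambda$ is positive for large $N$ and tends to $0$. Markov's inequality applied to \eqref{eq:median}, together with Lemma \ref{lem:mgf}, gives
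\begin{equation}\label{eq:final}
\pr{\wh\mu_N\geq\sqrt{t/N}}
\leq\exp\left(-\frac{qu^2}{2v}\left(2-e^\lambda\right)\right)
=\exp\left(-\frac{(1+o(1))\,t}{2a\arcsin(1/a)}\right),
\end{equation}
where the equality uses $q\sim k/a$, \eqref{eq:u} and Lemma \ref{lem:var}. Replacing $X$ by $-X$ gives the same bound for the lower tail. Consequently,
\[
r_N(t):=-\frac1t\log\left(\frac12\,\pr{|\wh\mu_N|\geq\sqrt{t/N}}\right)
\quad\text{satisfies}\quad
\liminf_{N\to\infty}r_N(t_N)\geq\frac1{2a\arcsin(1/a)} .
\]
The lower limit does not depend on $a$, so letting $a\to\infty$ shows that it is at least $1/2$. Since the sequence $t_N$ was arbitrary,
\[
\liminf_{N\to\infty}\ \inf_{L(n,l)\leq t\leq M(n,l)}r_N(t)\geq\frac12,
\]
which is the assertion of the theorem.
\end{proof}

\section{Proof of Lemma \ref{lem:var}.}\label{sec:var}

As in \citet{hoeffding48}, we express the second moment through the overlap of two subsets. Let $J,J'$ be uniform on $\mathcal A_{al}^{(l)}$, independent of each other and of the data. Then
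\[
v=\pr{S_J\geq\delta,\ S_{J'}\geq\delta}-\pr{S_J\geq\delta}^2 .
\]
The overlap $|J\cap J'|$ is hypergeometric, with mean $l/a$ and variance at most $l/4$. Hence $R:=|J\cap J'|/l\to1/a$ in probability.

Let $\varphi$ be the characteristic function of $X$. For each fixed $x\in\mathbb R$, the quantity $\psi_m(x):=m\log\varphi(x/\sqrt m)$ is defined for large $m$ and tends to $-x^2/2$. Given $J$ and $J'$, the sums $S_J$ and $S_{J'}$ share $Rm$ observations, and each has $(1-R)m$ observations of its own. By bounded convergence,
\[
\E\,e^{i(xS_J+yS_{J'})}
=\E\,e^{R\psi_m(x+y)+(1-R)(\psi_m(x)+\psi_m(y))}
\longrightarrow e^{-(x^2+2xy/a+y^2)/2}.
\]
Since $\delta\to0$, the pair $(S_J-\delta,S_{J'}-\delta)$ converges in law to a pair $(\xi,\xi')$ of jointly Gaussian standard variables with correlation $1/a$. Therefore
\[
v\longrightarrow\pr{\xi\geq0,\ \xi'\geq0}-\frac14
=\frac{\pi-\arccos(1/a)}{2\pi}-\frac14=\frac{\arcsin(1/a)}{2\pi}.
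\]
The first equality is the formula of \citet{sheppard}. To verify it, represent $\xi,\xi'$ as the projections of a standard Gaussian vector in the plane on two unit vectors at angle $\arccos(1/a)$. Both projections are nonnegative exactly on a wedge of angle $\pi-\arccos(1/a)$. \qed

\begin{remark}\label{rem:uniform}
The law of $X$ enters the proof of Theorem \ref{th:main} only through \eqref{eq:feller} and the limit $\psi_m(x)\to-x^2/2$. The inequality $|e^{iz}-1-iz+z^2/2|\leq\min(z^2,|z|^3)$ for real $z$ gives
\[
\left|m\left(\varphi(x/\sqrt m)-1\right)+x^2/2\right|\leq\max\left(x^2,|x|^3\right)g(m),
\]
and $g(m)\to0$ because $g(m)\ll\delta\ll1$. So the law may change with $N$. It follows that the theorem holds uniformly over any classes $\mathcal P_N$ of distributions for which $L(n,l)\gg k\sup_{\mathcal P_N}g^2(m)$.
\end{remark}

\section{Proof of Lemma \ref{lem:mgf}.}\label{sec:mgf}

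This is the argument of \citet{hoeffding63}, applied to groups of size $al$ rather than $l$. Fix disjoint sets $B_1,\ldots,B_q\subseteq[n]$ of size $al$, and let $\tau$ be a uniform random permutation of $[n]$, independent of the data. For each $l$-element set $J$, the image $\tau(J)$ is uniform on $\mathcal A_n^{(l)}$. Averaging over $J\subseteq B_j$, we get
\[
\E\left[V_{\tau(B_j)}\mid X_1,\ldots,X_N\right]=V_{[n]},\qquad j=1,\ldots,q .
\]
Given $\tau$, on the other hand, $V_{\tau(B_1)},\ldots,V_{\tau(B_q)}$ depend on disjoint parts of the sample and are independent copies of $V_{[al]}$. Jensen's inequality therefore yields
\[
\E\,e^{\lambda q(V_{[n]}-p)}\leq\E\,e^{\lambda\sum_{j=1}^q(V_{\tau(B_j)}-p)}
=\left(\E\,e^{\lambda(V_{[al]}-p)}\right)^q .
\]
By Taylor's formula, $e^x\leq1+x+e^\lambda x^2/2$ for $x\leq\lambda$. Since $V_{[al]}-p\leq1$, the last expectation is at most $1+v\lambda^2e^\lambda/2\leq\exp\left(v\lambda^2e^\lambda/2\right)$. \qed

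\begin{remark}\label{rem:subsample}
Suppose that the median is taken over only $T$ sets $J$, drawn uniformly from $\mathcal A_n^{(l)}$, independently of each other and of the data (see \citet{laforgue} for earlier work on such randomized estimators). Then $V_{[n]}$ is replaced in \eqref{eq:median} by an average of $T$ indicators which, given the data, are independent with mean $V_{[n]}$. Hoeffding's lemma states that $\E e^{s(W-\E W)}\leq e^{s^2/8}$ for $W\in[0,1]$. Applied conditionally with $s=\lambda q/T$, it shows that this average obeys Lemma \ref{lem:mgf} with the extra factor $\exp(\lambda^2q^2/(8T))$. Thus $2-e^\lambda$ becomes $2-e^\lambda-q/(4vT)$ in \eqref{eq:final}, and Theorem \ref{th:main} remains true whenever $T\gg k$.
\end{remark}

\end{document}
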